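# Efficient Empirical Bayes without Posterior Mixing for Stationary Latent Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic expectation maximization typically require a Markov chain that mixes to the posterior, up to a bias smaller than the accuracy sought. We show that no such chain is needed for a large class of spatial models. The class consists of smoothly parametrized Gaussian fields on $\mathbb Z^D$ with a continuous, positive definite spectral density, observed through an arbitrary stationary local likelihood. Neither log-concavity nor decay of posterior correlations is assumed.

Suppose that the data come from the model, at an identifiable parameter with nonsingular Fisher information. For almost every such parameter, the maximum marginal likelihood estimator on a cube of $N$ sites is asymptotically normal and efficient. It can also be computed, with high probability and to any fixed fraction of its standard error, in $O(N)$ operations. The algorithm runs a biased sampler on blocks of fixed size and subtracts the sampler's output on simulated data. For smooth positive likelihoods with a one-sided growth bound, the sampler can be the unadjusted Langevin algorithm, with a stepsize and run length independent of $N$. The constants depend on the model, the parameter and the accuracy, and are not explicit.

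The exceptional null set cannot be removed from the underlying likelihood expansion. Moreover, the class contains a smooth model whose posterior cannot be sampled in polynomial time unless learning parity with noise is easy.

## 1 INTRODUCTION

Many models in spatial statistics and imaging explain observations $y$ through a latent field $z$. Empirical Bayes selects their hyperparameters $\theta$ by maximizing

$$l(\theta)=\log\int p(y,z\mid\theta)\,\mathrm dz. \tag{1}$$

Expectation maximization (EM; Dempster et al., 1977) and its gradient variants reduce this problem to computing posterior expectations. When these are intractable, one combines stochastic approximation (SA) with Markov chain Monte Carlo (MCMC) (Gu and Kong, 1998; Delyon et al., 1999; Kuhn and Lavielle, 2004).

Gruffaz et al. (2024) extended the theory of such schemes to asymptotically biased kernels, including the unadjusted Langevin algorithm (ULA). They also observed in experiments that biased kernels can outperform exact ones. Their error bounds are powers of the bias and rely on ergodicity of the kernel.

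For inference, the accuracy that matters is the standard error, which has order $N^{-1/2}$ on $N$ sites. There are two obstacles to reaching it. First, any fixed bias eventually exceeds the standard error. Second, there may be no practical way to sample the posterior. In two or more dimensions, conditioning an independent field on local noisy observations can create long-range order (Rebeschini and van Handel, 2015; Abbe et al., 2018). Dimension-free analyses of Langevin methods, such as those of Fan et al. (2025) and Chen et al. (2026), exclude this behavior through a log-Sobolev inequality or strong log-concavity.

The second obstacle also limits what is known about the estimator itself. The classical proofs of asymptotic normality for hidden Markov chains use forgetting of the conditional chain (Bickel et al., 1998; Douc et al., 2004). For partially observed Gibbs fields, Comets and Gidas (1992) proved consistency regardless of phase transitions. We know of no general normality theorem for hidden fields that dispenses with posterior mixing.

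**Contributions.** We remove both obstacles for well-specified stationary latent Gaussian fields with a continuous, positive definite spectral density and local observations.

- **Likelihood theory (Section 3).** Blocks of bounded size carry all but an arbitrarily small amount of the Fisher information per site. The full model is locally asymptotically normal at almost every parameter. At these parameters, under identifiability and nonsingular information, the maximizer of (1) is asymptotically normal and efficient.
- **Computation (Section 4).** Under the same conditions, an SA scheme with a biased block sampler reproduces the maximizer to any fixed fraction of a standard error, with high probability, in linear time. The sampler's bias multiplies the standard error rather than adding to it.
- **Examples (Section 5).** Local asymptotic normality can fail at an exceptional parameter. The linear-time guarantee also covers a model in which posterior sampling, by any method, is as hard as learning parity with noise.

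Several ingredients are established ideas. Block likelihoods appear in Rydén (1994), and SA on blocks in Andrieu et al. (2005). Removing bias with simulated data is the principle of indirect inference (Gouriéroux et al., 1993; Kuk, 1995). It has been applied to posterior modes by Millea and Seljak (2022) and to variational approximations by Balke et al. (2026). El Alaoui and Montanari (2021) showed that local algorithms estimate latent labels nearly optimally on amenable graphs, given side information. Regularity of limit experiments at almost every parameter goes back to Le Cam (1973), and our localization of the maximizer follows Ibragimov and Has'minskii (1981).

Our main step is to compare the block likelihood with the full likelihood at the scale $N^{-1/2}$. The comparison uses approximate superadditivity of Fisher information, which requires weak dependence of the prior only.

## 2 BACKGROUND

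### 2.1 Latent Gaussian Fields

Let $\Theta\subset\mathbb R^k$ be a compact rectangle with nonempty interior. Let $W\subset\mathbb Z^D$ be a finite set containing $0$. The law $\mathbb P_\theta$ has three layers.

1. The observed covariates $x=(x_i)_{i\in\mathbb Z^D}$ form a stationary field whose law does not depend on $\theta$.
2. Given $x$, the latent field $z$ is Gaussian with values in $\mathbb R^m$. Its means are $\mu_\theta(x_i)$. Its covariances are the Fourier coefficients of a matrix spectral density $f_\theta$, with respect to the uniform probability on the torus.
3. Given $(x,z)$, the observations $y_i$ are independent, with densities $q(\cdot\mid x_i,z_{i+W})$ relative to a $\sigma$-finite measure.

All spaces are standard Borel, and $q$ is only assumed to be measurable. This covers spatial logistic and Poisson regression, stochastic volatility, and quantized or periodic measurements.

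For finite $A\subset\mathbb Z^D$, put $A^+=A+W$, and let $g^A_\theta$ be the density of $z_{A^+}$ given $x$. Define

$$p^A_\theta(y_A\mid x)=\int g^A_\theta(z)\prod_{i\in A}q(y_i\mid x_i,z_{i+W})\,\mathrm dz,\qquad l^A(\theta)=\log p^A_\theta .$$

We observe $(x_{\Lambda^+},y_\Lambda)$ for $\Lambda=\Lambda_L=\{1,\dots,L\}^D$. We write $N=L^D$ and $l=l^\Lambda$, and let $\hat\theta$ be any measurable maximizer of $l$ over $\Theta$. Limits are taken as $L\to\infty$ unless stated otherwise.

### 2.2 Maximum Likelihood as a Root Finding Problem

Let $H^A_\theta=\nabla_\theta\log g^A_\theta$ be the complete-data score. Fisher's identity states that

$$F^A_\theta\triangleq\nabla l^A(\theta)=\mathbb E_\theta[H^A_\theta\mid x,y_A].$$

We write $F_\theta=F^\Lambda_\theta$ and denote the Fisher information by $J_L(\theta)=\mathbb E_\theta[F_\theta F_\theta^\top]$. SA looks for a root of $F_\theta$, using a sampler in place of the conditional expectation.

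A biased sampler moves the root. For example, let $z_i\sim\mathcal N(0,v)$ and $y_i\mid z_i\sim\mathcal N(z_i,1)$, independently over $i$. When $\hat v>0$, the EM increment is $v^2(\hat v-v)/(1+v)^2$. A stable ULA chain with stepsize $\eta$ has the correct mean and overstates each posterior variance by at least $\eta/2$. Every fixed point of EM with stationary ULA therefore satisfies $v-\hat v\ge\eta/2$. Even here, statistical precision forces $\eta=O(N^{-1/2})$.

### 2.3 Stochastic Approximation with Biased Block Dynamics

Fix a block side $b$ and a corridor width $w$. Let $B_1,\dots,B_M$ be the cubes

$$(b+w)i+\Lambda_b,\qquad i\in\{0,\dots,\lfloor L/(b+w)\rfloor-1\}^D.$$

The block score and the block information per site are

$$G_\theta=\sum_{j=1}^M F^{B_j}_\theta,\qquad I_{b,w}(\theta)=\frac{J_b(\theta)}{(b+w)^D}.$$

A *block sampler* is a randomized map that takes $(\theta,x_{B^+},y_B)$ and returns an approximation $\widehat H$ of $F^B_\theta$. The same map is used on every block.

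Given a starting point $\theta_0\in\Theta$, a radius $r$ and a gain $a$, let $Q=\{\theta\in\Theta:|\theta-\theta_0|\le r\}$. Iteration $n\ge0$ performs the following steps with fresh randomness.

1. **Simulation.** Choose a block $B$ uniformly among $B_1,\dots,B_M$, and draw $y'_B\sim p^B_{\theta_n}(\cdot\mid x)$.
2. **Expectation.** Run the sampler at $\theta_n$ on $y_B$ and on $y'_B$, obtaining $\widehat H_{n+1}$ and $\widehat H'_{n+1}$.
3. **Update.** Set

$$\theta_{n+1}=\operatorname{Proj}_Q\Big[\theta_n+\frac a{n+1}\big(\widehat H_{n+1}-\widehat H'_{n+1}\big)\Big]. \tag{2}$$

We use a gradient step because the M-step for a spatial covariance rarely has a closed form. With an exact sampler, $\widehat H'_{n+1}$ would have mean zero.

## 3 ASYMPTOTIC ANALYSIS OF THE LIKELIHOOD

### 3.1 Technical Assumptions

**H1.** For every integer $s\ge1$, the field $x$ is ergodic under the shifts by $s\mathbb Z^D$.

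Constant, independent and mixing covariates all satisfy H1.

**H2.** The maps $\theta\mapsto\mu_\theta(x_0)$ and $\theta\mapsto f_\theta(\omega)$ are $C^3$ on a neighborhood of $\Theta$. These maps and their first three derivatives are bounded by a constant $K$, uniformly in $x_0$ and $\omega$. Moreover, $f$ is jointly continuous and $f_\theta(\omega)\succeq K^{-1}\mathrm{Id}$.

The last assumption concerns the true parameter $\theta^*$.

**H3.** The point $\theta^*$ is interior to $\Theta$, and $J_b(\theta^*)$ is nonsingular for some $b$. For every $\theta\ne\theta^*$, the laws of the infinite field $(x,y)$ under $\mathbb P_\theta$ and $\mathbb P_{\theta^*}$ differ.

### 3.2 Main Result

**Theorem 1.** *Assume H1 and H2.*

**(I)** *For every $\theta\in\Theta$, the limit $I(\theta)=\lim J_L(\theta)/N$ exists, and $F_\theta/\sqrt N\Rightarrow\mathcal N(0,I(\theta))$ under $\mathbb P_\theta$.*

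*For each $\delta\in(0,1/2]$ there is $w(\delta)$ with the following property. For all $w\ge w(\delta)$ and $b\ge1$, we have $I\succeq(1-\delta)I_{b,w}$ and, uniformly in $\theta$,*

$$\frac1N\mathbb E_\theta|F_\theta-G_\theta|^2\le\Delta(\theta)+o(1),\qquad \Delta\triangleq\operatorname{tr}\big(I-(1-\delta)I_{b,w}\big). \tag{3}$$

**(II)** *Call $\theta^*$ regular if it is interior to $\Theta$ and is a Lebesgue point of $\operatorname{tr}I$. Almost every parameter is regular. At a regular $\theta^*$, for every $\rho<\infty$,*

$$\sup_{|u|\le\rho}\Big|l\Big(\theta^*+\frac u{\sqrt N}\Big)-l(\theta^*)-\frac{\langle u,F_{\theta^*}\rangle}{\sqrt N}+\frac12u^\top I(\theta^*)u\Big|\longrightarrow0 \tag{4}$$

*in $\mathbb P_{\theta^*}$-probability.*

**(III)** *Under H3, $I(\theta^*)$ is nonsingular and $\sqrt N(\hat\theta-\theta^*)$ is tight under $\mathbb P_{\theta^*}$. If $\theta^*$ is also regular, then*

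$$\sqrt N(\hat\theta-\theta^*)=I(\theta^*)^{-1}\frac{F_{\theta^*}}{\sqrt N}+o_P(1)\ \Rightarrow\ \mathcal N\big(0,I(\theta^*)^{-1}\big).$$

*Proof.* See Appendix A.2. ∎

For fixed $\delta$ and $w$, we have $\Delta(\theta)\to\delta\operatorname{tr}I(\theta)$ as $b\to\infty$. The loss in (3) can therefore be made arbitrarily small with blocks whose size does not depend on $N$. Together, (II) and (III) give efficiency in the sense of Hájek and Le Cam.

The mechanism is as follows. Separated blocks are nearly independent before conditioning on the data, so Fisher information is nearly superadditive. Information is also bounded by a multiple of the volume, so the information per site converges. Since a block score is a conditional expectation of the full score, this convergence yields (3).

## 4 ANALYSIS OF THE ALGORITHM

### 4.1 Technical Assumptions

**N1.** The block sampler satisfies $|\widehat H|\le K'$. Its mean $\varphi_\theta(x,y)$ is $C^2$ in $\theta$, with first and second derivatives bounded by $K'$ uniformly in $(\theta,x,y)$.

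The constant $K'$ may depend on the block size. We measure the bias by

$$\beta^2=b^{-D}\,\mathbb E_{\theta^*}\big|\varphi_{\theta^*}-F^{\Lambda_b}_{\theta^*}\big|^2 .$$

The next assumption is needed only for ULA.

**N2.** For each $(x_0,y_0)$, the function $\zeta\mapsto q(y_0\mid x_0,\zeta)$ is positive and $C^2$. It satisfies $\langle\zeta,\nabla_\zeta\log q\rangle\le c(x_0,y_0)(1+|\zeta|^2)$ for some finite $c(x_0,y_0)$.

Let $\chi_R(z)=\min\{1,(2-|z|/R)_+\}$. We consider two samplers.

**ULA.** Let $U_\theta$ be the negative log-density of the block posterior. Starting from $Z_0=0$, run

$$Z_{t+1}=Z_t-\eta\nabla U_\theta(Z_t)+\sqrt{2\eta}\,\xi_{t+1},\qquad 0\le t<T,$$

with independent standard Gaussian vectors $\xi_t$. Return $H^B_\theta(Z_T)\chi_R(Z_T)$ if $\max_t|Z_t|\le R'$, and return $0$ otherwise.

**Importance sampling.** Draw $T$ points from $g^B_\theta$. Return the average of $H^B_\theta\chi_R$ with weights proportional to the likelihood, or $0$ if all weights vanish.

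**Lemma 1.** *Assume H2, and fix $b$ and $\theta^*$. Importance sampling satisfies N1, and its parameters can be chosen to make $\beta$ arbitrarily small. Under N2, the same holds for ULA.*

*Proof.* See Appendix A.3. ∎

We assign unit cost to evaluating $q$ or $\nabla\log q$, and to drawing from $q$. We do the same for forming the Gaussian law of a fixed block and its derivatives. One iteration of (2) with either sampler then has a cost independent of $N$.

### 4.2 Main Result

Let $\lambda$ be the smallest eigenvalue of $I(\theta^*)$, and define

$$\theta^{\mathrm{eff}}=\theta^*+I(\theta^*)^{-1}F_{\theta^*}/N .$$

By Theorem 1(I), $\sqrt N(\theta^{\mathrm{eff}}-\theta^*)$ is asymptotically normal, with the limiting Cramér–Rao covariance $I(\theta^*)^{-1}$.

**Theorem 2.** *Assume H1–H3, and let the data have law $\mathbb P_{\theta^*}$.*

**(I)** *There are $C_*,\varepsilon_*>0$, depending only on the model and $\theta^*$, with the following property. Fix $\delta\in(0,1/2]$, $w\ge w(\delta)$, $b$, and a sampler satisfying N1, such that*

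$$e^2\triangleq\beta^2+\Delta(\theta^*)+\delta\le\varepsilon_*^2 .$$

*Let $a\ge4/\lambda$, $\kappa>0$ and $n=\lceil\kappa N\rceil$. Then, for all sufficiently small $r$, any data-dependent $\theta_0$, and all $t>0$,*

$$\limsup_{L\to\infty}\mathbb P\Big(|\theta_0-\theta^*|\le\frac r2,\ \sqrt N\,|\theta_n-\theta^{\mathrm{eff}}|>t\Big)\le\frac{C_*}{t^2}\Big(e^2+\frac{a^2K'^2}{\kappa}\Big). \tag{5}$$

**(II)** *For every $\varepsilon>0$, the tuning parameters and a rule for $\theta_0$ can be chosen independently of $L$ so that the whole computation takes $O(N)$ operations and*

$$\limsup_{L\to\infty}\mathbb P\big(\sqrt N\,|\theta_n-\theta^{\mathrm{eff}}|>\varepsilon\big)\le\varepsilon .$$

*These choices depend on the model, $\theta^*$ and $\varepsilon$. Under N2, the sampler can be ULA with fixed $\eta$ and $T$.*

**(III)** *If $\theta^*$ is regular, then (I) and (II) also hold with the global maximizer $\hat\theta$ in place of $\theta^{\mathrm{eff}}$.*

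*Proof.* See Appendix A.4. ∎

The right side of (5) accounts for the sampler's bias, the information lost by forming blocks, and the Monte Carlo error. Each contributes a multiple of $N^{-1/2}$ to the error. In particular, a fixed small bias leaves no error floor as $N$ grows.

## 5 EXAMPLES

### 5.1 An Exceptional Parameter

**Model.** Let $D=1$ and $\Theta=[-1,1]$, and let the $z_i\sim\mathcal N((\theta,\theta),\mathrm{Id})$ be independent. Observe

$$y_i=\big(\operatorname{sign}z_i^{(1)},\ \operatorname{sign}(z_i^{(2)}z_{i+1}^{(2)})\big).$$

**Results.** The first coordinate identifies $\theta$ and has positive information, so H1–H3 hold at $\theta^*=0$. The second coordinate reveals a sequence of signs up to one global flip. Its likelihood is even in $\theta$, so its score vanishes at $0$.

Each sign has mean $\alpha\theta+O(\theta^3)$, where $\alpha^2=2/\pi$. Thus $I(0)=\alpha^2$. Expanding the Bernoulli likelihoods shows that the expression inside the absolute value in (4) converges in law to

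$$\log\cosh(\alpha u\xi)-\alpha^2u^2/2,\qquad \xi\sim\mathcal N(0,1).$$

For $u\neq0$ this limit is not zero. The exceptional set in Theorem 1(II) therefore cannot be removed, even under H3.

### 5.2 A Posterior That Is Hard to Sample

In *learning parity with noise* (LPN), a secret $s\in\{0,1\}^d$ is drawn uniformly. It must be recovered from samples $(A_t,\langle A_t,s\rangle+e_t\bmod2)$, where the $A_t$ are uniform and the $e_t$ are independent Bernoulli bits with a fixed rate in $(0,1/2)$. LPN is conjectured to have no polynomial-time algorithm; see Blum et al. (2003) for a subexponential one. Laying out such a problem with nearest-neighbor operations is an idea of Applebaum et al. (2010).

**Proposition 3.** *There is a model on $\mathbb Z^2$ with $\Theta=[1,2]$ that satisfies H1, H2 and N2, and satisfies H3 at every interior parameter, with the following property. Fix a rational $\theta\in\Theta$. Suppose that an algorithm running in time polynomial in $N$ samples $p_\theta(z_{\Lambda^+}\mid x,y_\Lambda)$ with total variation error at most $1/2$, on average over data from $\mathbb P_\theta$. Then LPN with noise rate $\mathbb P(\mathcal N(0,1)>\theta)$ can be solved in polynomial time with probability at least $1/2-o(1)$.*

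*Proof.* See Appendix A.5. ∎

If LPN is hard, no efficiently implementable Markov chain mixes to this posterior in polynomial time. Theorem 2 nevertheless applies to the model, with ULA as the sampler.

## 6 DISCUSSIONS

For the fields studied here, efficient empirical Bayes estimation does not require sampling the full posterior. A sampler may be biased by discretization, by early stopping, and by ignoring all interactions between blocks, and still give a nearly efficient estimator. This supports the view of Gruffaz et al. (2024) that approximate samplers can be the better tool for empirical Bayes.

The results have three main limitations. First, they require a correctly specified stationary model on a lattice. Second, the superadditivity argument gives no rate for the block size, and the cost per block may grow very quickly as $\varepsilon$ decreases. Third, Theorem 2 concerns the modified recursion (2). It says nothing about unmodified stochastic EM, and Proposition 3 is a conditional lower bound for sampling only.

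## A PROOFS

Unless stated otherwise, $c$ and $C$ depend only on $K,k,m,D$ and $W$. Subscripts indicate further dependence. We write $\mathbb E_*=\mathbb E_{\theta^*}$ and $\theta(u)=\theta^*+u/\sqrt N$.

### A.1 Auxiliary Lemmas

**Lemma 2.** *Assume H2. For every finite nonempty $A$ and every $x$, the following hold.*

*(a) For almost every $y_A$, either $p^A_\theta$ vanishes for all $\theta$, or $l^A$ is $C^3$. The derivatives of $p^A_\theta$ up to order three have $L^1(\mathrm dy)$ norm at most $C_{|A|}$. Fisher's identity holds, and*

$$\mathbb E_\theta[F^A_\theta\mid x]=0,\qquad \mathbb E_\theta\nabla^2l^A(\theta)=-\mathbb E_\theta[F^A_\theta (F^A_\theta)^\top],\qquad F^B_\theta=\mathbb E_\theta[F^A_\theta\mid x,y_B]\quad(B\subset A).$$

*(b) For $|t|\le c$, we have $\log\mathbb E_\theta[e^{\langle t,F^A_\theta\rangle}\mid x]\le C|A||t|^2$.*

*(c) For $|\theta-\theta'|\le c$, we have $\mathbb E_\theta[(p^A_{\theta'}/p^A_\theta)^2\mid x]\le\exp(C|A||\theta-\theta'|^2)$.*

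*(d) Each $J_L$ is continuous, and $\|J_L\|\le CN$.*

*Proof.* The covariance of $z_{A^+}$ has spectrum in $[K^{-1},K]$, and its $\theta$-derivatives have norm at most $C$. Hence $g^A_\theta$ and its first three $\theta$-derivatives are bounded by $C_{|A|}$ times the density of $\mathcal N(0,2K\mathrm{Id})$.

Integrating this last density against the likelihood gives a probability density in $y_A$, which is finite almost everywhere. We may therefore differentiate under the integrals in both $z$ and $y$. Since $g^A_\theta>0$, the zero set of $p^A_\theta$ does not depend on $\theta$. This proves (a).

For (b), whiten $z_{A^+}$ to a standard Gaussian vector $\xi$, whose dimension is at most $C|A|$. Then

$$\langle t,H^A_\theta\rangle=\langle v,\xi\rangle+\tfrac12(\xi^\top S\xi-\operatorname{tr}S),\qquad |v|^2\le C|A||t|^2,\quad\|S\|\le C|t|.$$

If $\|S\|\le1/2$, Gaussian integration bounds the logarithm of its exponential moment by $|v|^2+\frac12\operatorname{tr}S^2$. Conditional Jensen transfers this bound to $F^A_\theta$.

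For (c), note that in the same coordinates $g^A_{\theta'}$ is $\mathcal N(v,\mathrm{Id}+S)$. Here $v$ and $S$ satisfy the bounds above with $|\theta-\theta'|$ in place of $|t|$. The second moment of $g^A_{\theta'}/g^A_\theta$ equals

$$\det(\mathrm{Id}-S^2)^{-1/2}\exp\big(v^\top(\mathrm{Id}-S)^{-1}v\big).$$

Conditional Jensen again gives the claim.

Finally, (b) gives $\mathbb E_\theta|F_\theta|^j\le C_jN^{j/2}$. Continuously truncated versions of $J_L$ are continuous by dominated convergence. They converge uniformly to $J_L$ by the fourth-moment bound, which proves (d). ∎

We use the following result of Chen, Dafnis and Paouris (2015, Theorem 1). Let $(X_1,\dots,X_M)$ be jointly Gaussian random vectors with covariance $\Sigma$, and let $\Sigma_0$ be its block-diagonal part. For nonnegative measurable $\psi_j$ and $s>0$,

$$\mathbb E\prod_j\psi_j(X_j)\le\prod_j\big(\mathbb E\,\psi_j(X_j)^s\big)^{1/s}\quad\text{if }\Sigma\preceq s\Sigma_0, \tag{6}$$

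and the reverse inequality holds if $\Sigma\succeq s\Sigma_0$.

**Lemma 3.** *Assume H1 and H2. For each $\delta\in(0,1/2]$ there is $w(\delta)$ such that the following hold for $w\ge w(\delta)$ and all $b,L,\theta$. Let $\psi$ be a real function of $(x_{B^+},y_B)$, and let $\psi_j$ be its value on $B_j$.*

*(a) With all expectations taken under $\mathbb P_\theta$ conditionally on $x$,*

$$\sum_j\frac{\log\mathbb E e^{(1-\delta)\psi_j}}{1-\delta}\le\log\mathbb E e^{\sum_j\psi_j}\le\sum_j\frac{\log\mathbb E e^{(1+\delta)\psi_j}}{1+\delta}.$$

*(b) If $\psi\in L^2$, then $\operatorname{Var}(\sum_j\psi_j\mid x)\le(1+\delta)\sum_j\operatorname{Var}(\psi_j\mid x)$.*

*(c) If $\psi\in L^2$, then $M^{-1}\sum_j\psi_j\to\mathbb E_\theta\psi$ in $L^2$.*

*Proof.* By joint continuity, there is an order $v$ for which the Fejér mean $f^v_\theta$ satisfies $\|f_\theta-f^v_\theta\|\le\delta/(2K)$, uniformly in $(\theta,\omega)$. Take $w(\delta)=v+\operatorname{diam}_\infty W$. Then the sets $B_j^+$ are at mutual $\ell^\infty$-distance greater than $v$.

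Let $\Sigma$ be the covariance of $(z_{B_j^+})_j$. Let $E$ be the corresponding matrix built from the symbol $f_\theta-f^v_\theta$, and let $E_0$ be its block-diagonal part. The Fejér mean contributes nothing between blocks, so $\Sigma-\Sigma_0=E-E_0$. This matrix has norm at most $\delta/K$. Since $\Sigma_0\succeq K^{-1}\mathrm{Id}$,

$$(1-\delta)\Sigma_0\preceq\Sigma\preceq(1+\delta)\Sigma_0 .$$

Given $(x,z)$, the $\psi_j$ are independent. Apply (6) and its reverse to the functions $\mathbb E[e^{\psi_j}\mid x,z]$. Conditional Jensen, for the convex power $1+\delta$ and the concave power $1-\delta$, then gives (a).

For bounded $\psi$, apply (a) to $t\psi$ and compare second-order terms at $t=0$. This gives (b), which extends to $L^2$ by approximation.

By (b), $M^{-1}\sum_j(\psi_j-\mathbb E[\psi_j\mid x])\to0$ in $L^2$. The mean ergodic theorem and H1 handle the conditional means, proving (c). ∎

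**Lemma 4.** *Assume H1 and H2. Fix $b$, $w\ge w(\delta)$ and an interior point $\theta^*$, and let $l^{\mathrm{bl}}=\sum_jl^{B_j}$. Under $\mathbb P_{\theta^*}$, uniformly for $u$ in bounded sets,*

$$l^{\mathrm{bl}}(\theta(u))-l^{\mathrm{bl}}(\theta^*)=\frac{\langle u,G_{\theta^*}\rangle}{\sqrt N}-\frac12u^\top I_{b,w}(\theta^*)u+o_P(1).$$

*Proof.* Put $\Xi=1+|z_{B^+}|^2$. A derivative of $l^B$ of order $j\le3$ is bounded by $C_b\mathbb E_\theta[\Xi^j\mid x,y_B]$. In particular, $\nabla^2l^B(\theta^*)\in L^2$. Lemmas 2(a) and 3(c) then give $N^{-1}\nabla^2l^{\mathrm{bl}}(\theta^*)\to-I_{b,w}(\theta^*)$.

For $|\theta-\theta^*|\le s$, we have $|\log(g^B_\theta/g^B_{\theta^*})|\le C_bs\Xi$. Bayes' formula and Jensen's inequality yield

$$\mathbb E_\theta[\Xi^3\mid x,y_B]\le\mathbb E_*[\Xi^3e^{C_bs\Xi}\mid x,y_B]\ \mathbb E_*[e^{C_bs\Xi}\mid x,y_B].$$

For small $s$, the right side is integrable by Cauchy–Schwarz. The third derivatives thus have an integrable envelope near $\theta^*$, and the Taylor remainder is $O_P(MN^{-3/2})=o_P(1)$. ∎

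### A.2 Proof of Theorem 1

**Proof of (I).** We omit $\theta$ from the notation. Lemma 2(a) gives $\mathbb E[FG^\top]=MJ_b$, and Lemma 3(b) gives $\mathbb E[GG^\top]\preceq(1+\delta)MJ_b$. Therefore

$$0\preceq\mathbb E[(F-G)(F-G)^\top]\preceq J_L-(1-\delta)MJ_b. \tag{7}$$

For every vector $v$, it follows that

$$\liminf_L\frac{v^\top J_Lv}{L^D}\ge(1-\delta)\frac{v^\top J_bv}{(b+w)^D}.$$

Take the upper limit as $b\to\infty$, and then let $\delta\to0$. The lower and upper limits of $v^\top J_Lv/L^D$ coincide. By polarization, $I$ exists. It is bounded and measurable, and $I\succeq(1-\delta)I_{b,w}$.

Applying this last inequality with $b=L$ gives

$$J_L/N\preceq(1-\delta')^{-1}\big(1+w(\delta')/L\big)^D I\qquad\text{for every }\delta'\in(0,1/2].$$

Hence $J_L/N\preceq I+o(1)\mathrm{Id}$, uniformly in $\theta$. Taking traces in (7) proves (3).

For the central limit theorem, first note that Lemmas 2(b) and 3(a) give, after decreasing $c$,

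$$\mathbb E[e^{\langle t,F\rangle}\mid x]\le e^{CN|t|^2},\qquad \mathbb E[e^{\langle t,G\rangle}\mid x]\le e^{CN|t|^2},\qquad |t|\le c. \tag{8}$$

These constants do not depend on $\delta$, $b$ or $w$.

Fix $t$. For fixed $b$ and $s=1\pm\delta$, Lemma 2(b) gives, uniformly in $x$,

$$\log\mathbb E\big[e^{s\langle t,F^{B_j}\rangle/\sqrt N}\mid x\big]=\frac{s^2}{2N}\operatorname{Var}\big(\langle t,F^{B_j}\rangle\mid x\big)+O(N^{-3/2}).$$

The sum of these variances divided by $N$ is bounded, and it converges in probability to $t^\top I_{b,w}t$. By Lemma 3(a), every limit point of $\mathbb E e^{\langle t,G\rangle/\sqrt N}$ lies between the two numbers $\exp\{(1\pm\delta)t^\top I_{b,w}t/2\}$.

Moreover, (3), (8) and Cauchy–Schwarz imply

$$\limsup_L\big|\mathbb E e^{\langle t,F\rangle/\sqrt N}-\mathbb E e^{\langle t,G\rangle/\sqrt N}\big|\le C_t\sqrt\Delta .$$

Let $b\to\infty$ and then $\delta\to0$. The moment generating function of $F/\sqrt N$ converges to $e^{t^\top It/2}$ for every $t$, as required.

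**Proof of (II).** Almost every parameter is regular by the Lebesgue differentiation theorem. Fix a regular $\theta^*$, and define

$$\mathcal R(u)=(l-l^{\mathrm{bl}})(\theta(u))-(l-l^{\mathrm{bl}})(\theta^*),\qquad X(u)=|\nabla\mathcal R(u)|=\frac{|F_{\theta(u)}-G_{\theta(u)}|}{\sqrt N}.$$

By (8), every moment of $X(u)$ under $\mathbb P_{\theta(u)}$ is bounded independently of $\delta,b,w$ and $L$.

Let $\nu=k+1$. For $|u|\le\rho$ and large $L$, Lemma 2(c) and two applications of Cauchy–Schwarz give

$$\mathbb E_*X(u)^\nu\le C_\rho\big(\mathbb E_{\theta(u)}X(u)^{2\nu}\big)^{1/2}\le C_\rho\big(\mathbb E_{\theta(u)}X(u)^2\big)^{1/4}\big(\mathbb E_{\theta(u)}X(u)^{4\nu-2}\big)^{1/4}.$$

By (3), this is at most $C_\rho(\Delta(\theta(u))+o(1))^{1/4}$, uniformly in $u$.

Since $\nu>k$ and $\mathcal R(0)=0$, Morrey's inequality gives

$$\sup_{|u|\le\rho}|\mathcal R(u)|^\nu\le C_\rho\int_{|u|\le\rho}X(u)^\nu\,\mathrm du .$$

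The function $I_{b,w}$ is continuous, so $\theta^*$ is a Lebesgue point of $\Delta$. Taking expectations and applying Jensen's inequality to the integral, we obtain

$$\limsup_L\ \mathbb E_*\sup_{|u|\le\rho}|\mathcal R(u)|^\nu\le C_\rho\,\Delta(\theta^*)^{1/4}. \tag{9}$$

By Lemma 4, the supremum in (4) is at most

$$\sup_{|u|\le\rho}|\mathcal R(u)|+\rho\,\frac{|F_{\theta^*}-G_{\theta^*}|}{\sqrt N}+\frac{\rho^2}2\|I(\theta^*)-I_{b,w}(\theta^*)\|+o_P(1).$$

Apply (3) and (9), and let $L\to\infty$, $b\to\infty$ and $\delta\to0$ in this order. This proves (4).

**Proof of (III).** The matrix $I(\theta^*)$ is nonsingular because $I\succeq(1-\delta)I_{b,w}$. In this part, constants may depend on the model and $\theta^*$.

*Step 1: a separating statistic.* Choose $b$ with $J_b(\theta^*)$ nonsingular, and set $\psi^0=F^B_{\theta^*}\mathbf 1\{|F^B_{\theta^*}|\le R\}$. The Jacobian of $\theta\mapsto\mathbb E_\theta\psi^0$ at $\theta^*$ is $\mathbb E_*[\psi^0(F^B_{\theta^*})^\top]$, which is nonsingular for large $R$. Hence $|\mathbb E_\theta\psi^0-\mathbb E_*\psi^0|\ge c|\theta-\theta^*|$ near $\theta^*$.

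By H3 and stationarity, every other parameter is distinguished from $\theta^*$ by the mean of a bounded function on some cube. By continuity, the same function works on a neighborhood of that parameter. Using compactness, we concatenate finitely many such functions on a common cube. This gives a bounded vector $\psi$ whose mean $\bar\psi(\theta)$ satisfies

$$|\bar\psi(\theta)-\bar\psi(\theta^*)|\ge2c|\theta-\theta^*|\qquad\text{on }\Theta .$$

Form blocks of this size, with corridor width $w(1/2)$, and let $\bar\psi_L(\theta)=M^{-1}\sum_j\mathbb E_\theta[\psi_j\mid x]$. The gradients $\nabla\bar\psi_L$ are uniformly Lipschitz by Lemma 2(a). They converge pointwise in probability to $\nabla\bar\psi$ by H1, and hence uniformly in probability. So there is an $x$-measurable event $\mathcal E_L$, of probability tending to one, on which

$$|\bar\psi_L(\theta)-\bar\psi_L(\theta^*)|\ge c|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta .$$

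*Step 2: decay of the likelihood ratio.* Lemma 3(a) and Hoeffding's lemma give

$$\mathbb P_\theta\Big(\Big|M^{-1}\sum_j\psi_j-\bar\psi_L(\theta)\Big|\ge t\ \Big|\ x\Big)\le Ce^{-cNt^2}.$$

On $\mathcal E_L$, we can therefore test $\theta^*$ against $\theta(u)$ with both error probabilities at most $Ce^{-c|u|^2}$. The Hellinger affinity is at most the sum of the square roots of these errors. With $Z(u)=p^\Lambda_{\theta(u)}/p^\Lambda_{\theta^*}$, this gives

$$\mathbb E_*[Z(u)^{1/2}\mid x]\le Ce^{-c|u|^2}\qquad\text{on }\mathcal E_L. \tag{10}$$

*Step 3: a uniform bound.* Let $V=Z^{1/(2\nu)}$. Then $|\nabla V|^\nu\le Z^{1/2}|F_{\theta(u)}/\sqrt N|^\nu$. Conditionally on $x\in\mathcal E_L$, Hölder's inequality, (8) and (10) give

$$\mathbb E_*|\nabla V(u)|^\nu\le\big(\mathbb E_*Z(u)^{1/4}\big)^{2/3}\big(\mathbb E_{\theta(u)}|F_{\theta(u)}/\sqrt N|^{3\nu}\big)^{1/3}\le Ce^{-c|u|^2}.$$

Partition the rectangle $\sqrt N(\Theta-\theta^*)$ into boxes with sides between $1$ and $2$. On each box, Sobolev's inequality bounds $\sup V^\nu$ by $C\int(V^\nu+|\nabla V|^\nu)$. Summing over the boxes that meet $\{|u|\ge\rho\}$ and applying Markov's inequality yields

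$$\limsup_L\ \mathbb P_{\theta^*}\Big(\sup_{|u|\ge\rho}Z(u)\ge1\Big)\le C\int_{|u|\ge\rho-2\sqrt k}e^{-c|u|^2}\,\mathrm du. \tag{11}$$

Every maximizer satisfies $Z\ge1$, so $\hat u=\sqrt N(\hat\theta-\theta^*)$ is tight.

*Step 4: the expansion.* The quadratic in (4) is maximized at $u_0=I(\theta^*)^{-1}F_{\theta^*}/\sqrt N$, which is also tight. At a regular point, (4) and the inequality $l(\hat\theta)\ge l(\theta(u_0))$ give

$$(\hat u-u_0)^\top I(\theta^*)(\hat u-u_0)=o_P(1).$$

Together with (I), this completes the proof. ∎

### A.3 Proof of Lemma 1

The function $H^B_\theta\chi_R$ and its first two $\theta$-derivatives are bounded, uniformly in $x$. Write $\psi=H^B_{\theta^*}\chi_R$. By Fisher's identity and dominated convergence, $\mathbb E_*[\psi\mid x,y_B]\to F^B_{\theta^*}$ in $L^2$ as $R\to\infty$. It remains, for fixed $R$, to verify N1 and to approximate $\mathbb E_*[\psi\mid x,y_B]$.

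**Importance sampling.** Given the draws, the weights do not depend on $\theta$. The first two $\theta$-derivatives of the joint density of the draws are bounded in $L^1$. This gives N1. As $T\to\infty$, the output converges almost surely to $\mathbb E_*[\psi\mid x,y_B]$ by the law of large numbers. Since the output is bounded, its mean converges in $L^2$.

**ULA.** The mean $\varphi_\theta$ is an integral over paths in the ball of radius $R'$, against a product of Gaussian transition densities. Only the prior part of $\nabla U_\theta$ depends on $\theta$, and its $\theta$-derivatives are bounded on this ball.

The first two $\theta$-derivatives of the log-density of a path are therefore bounded by a constant times $1+\sum_t|\xi_t|$, uniformly in $(x,y)$. Differentiating under the integral gives N1.

For the bias, we use Roberts and Tweedie (1996, Theorem 2.1). If a density $\pi$ has $\log\pi\in C^2$ and $\langle z,\nabla\log\pi(z)\rangle\le C(1+|z|^2)$, then its Langevin diffusion does not explode, and it converges to $\pi$ in total variation from every starting point. By N2, this applies to almost every block posterior.

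Let $X_\tau$ be this diffusion, started at $0$. Then $\mathbb E[\psi(X_\tau)\mid x,y_B]\to\mathbb E_*[\psi\mid x,y_B]$ in $L^2$ as $\tau\to\infty$.

Now fix $\tau$ and set $\eta=\tau/T$. The drift is locally Lipschitz, so the synchronously coupled Euler scheme converges uniformly on $[0,\tau]$, almost surely. Since $\psi$ is bounded and continuous,

$$\limsup_{T\to\infty}\big|\varphi_{\theta^*}-\mathbb E[\psi(X_\tau)\mid x,y_B]\big|\le\|\psi\|_\infty\,\mathbb P\Big(\sup_{s\le\tau}|X_s|\ge R'\ \Big|\ x,y_B\Big).$$

The right side tends to zero as $R'\to\infty$. By bounded convergence, choosing $R,\tau,R',T$ large, in this order, makes $\beta$ arbitrarily small. ∎

### A.4 Proof of Theorem 2

Here $I$, $I_{b,w}$, $F$ and $G$ are evaluated at $\theta^*$, and $P=(b+w)^D$. Constants may also depend on $\lambda$.

**Proof of (I).** Let $\varphi_{\theta,j}$ be the mean output of the sampler on $B_j$. Given the data, the mean field of (2) is

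$$h(\theta)=\frac1M\sum_j\big(\varphi_{\theta,j}-\mathbb E_\theta[\varphi_{\theta,j}\mid x]\big).$$

By N1 and Lemma 2(a), its second derivatives have a deterministic bound independent of $L$.

*Step 1: the root of the mean field.* Differentiating $h$ and applying Lemma 3(c) gives

$$\nabla h(\theta^*)\to-\Gamma\ \text{ in probability},\qquad \Gamma=\mathbb E_*[\varphi_{\theta^*}(F^B_{\theta^*})^\top].$$

By Cauchy–Schwarz, $\|\Gamma/P-I_{b,w}\|\le C\beta$. Since $I-(1-\delta)I_{b,w}$ is positive semidefinite, $\|I-I_{b,w}\|\le\Delta(\theta^*)+C\delta$. For sufficiently small $\varepsilon_*$, we conclude that

$$\|\Gamma/P-I\|\le Ce\le\lambda/2. \tag{12}$$

Choose $r$ so small that the ball of radius $2r$ about $\theta^*$ lies in $\Theta$, and that $\nabla h$ varies by at most $\lambda/8$ on this ball. Since $P\ge1$, with probability tending to one we have

$$\langle h(\theta)-h(\theta'),\theta-\theta'\rangle\le-\frac\lambda4|\theta-\theta'|^2 \tag{13}$$

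throughout the ball.

Next, write $Mh(\theta^*)=G+E$, where $E$ is the sum of the conditionally centered errors $\varphi_{\theta^*,j}-F^{B_j}_{\theta^*}$. Lemma 3(b) gives

$$\mathbb E_*|E|^2\le2Mb^D\beta^2\le2N\beta^2. \tag{14}$$

In particular, $h(\theta^*)=O_P(N^{-1/2})$.

By (13), $h$ points inward on every sphere about $\theta^*$ with radius in $(4|h(\theta^*)|/\lambda,\,2r]$. Brouwer's theorem therefore gives, with probability tending to one, a root $\tilde\theta=\theta^*+O_P(N^{-1/2})$. Taylor's formula and $N/M\to P$ then yield

$$\sqrt N(\tilde\theta-\theta^*)=(\Gamma/P)^{-1}\frac{G+E}{\sqrt N}+o_P(1).$$

Combining this with (3), (12) and (14), we obtain

$$\sqrt N\,|\tilde\theta-\theta^{\mathrm{eff}}|\le Y_L+o_P(1),\qquad\limsup_L\mathbb E_*Y_L^2\le Ce^2. \tag{15}$$

*Step 2: convergence to the root.* Condition on the data and $\theta_0$. Work on the event that (13) holds and that both $\theta_0$ and $\tilde\theta$ lie within $r/2$ of $\theta^*$. Then $\tilde\theta\in Q$, and (13) holds on $Q$.

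Let $v_n$ be the conditional expectation of $|\theta_n-\tilde\theta|^2$. Projection is nonexpansive and $a\lambda/4\ge1$, so

$$v_{n+1}\le\Big(1-\frac2{n+1}\Big)_+v_n+\frac{4a^2K'^2}{(n+1)^2}.$$

Induction gives $v_n\le4a^2K'^2/n$ for all $n\ge1$. At $n=\lceil\kappa N\rceil$, we thus have $Nv_n\le4a^2K'^2/\kappa$. Together with (15) and Markov's inequality, this proves (5).

**Proof of (II).** Choose $\delta$, then $w$ and $b$, and then the sampler of Lemma 1, so that $e\le\varepsilon_*$ and $C_*e^2\le\varepsilon^3/4$. Fix $a$ and $r$ as in (I). Take $\kappa$ large enough that $C_*a^2K'^2/\kappa\le\varepsilon^3/4$. The right side of (5) at $t=\varepsilon$ is then at most $\varepsilon/2$.

It remains to construct $\theta_0$. By (11), there is a fixed $L_0$ such that every maximizer of $l^{\Lambda_{L_0}}$ lies within $r/4$ of $\theta^*$, with probability at least $1-\varepsilon/4$.

Estimate the likelihood on $\Lambda_{L_0}$ at each point of a finite grid in $\Theta$, by averaging over draws from the prior. Let $\theta_0$ maximize these estimates. The likelihood is continuous in $\theta$, and the estimates converge almost surely. A sufficiently fine grid and sufficiently many draws therefore give $\mathbb P(|\theta_0-\theta^*|>r/2)\le\varepsilon/2$.

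The cost of this initialization does not depend on $L$. The recursion takes $\lceil\kappa N\rceil$ steps of bounded cost, which proves (II).

**Proof of (III).** At a regular point, Theorem 1(III) gives $\sqrt N(\hat\theta-\theta^{\mathrm{eff}})=o_P(1)$. Hence (15) holds with $\hat\theta$ in place of $\theta^{\mathrm{eff}}$, and the remaining steps are unchanged. ∎

### A.5 Proof of Proposition 3

**The model.** Write sites as $(t,j)$, with row $t$ and column $j$. Split the columns into consecutive strips by a stationary renewal process, whose widths $d\ge1$ have probabilities proportional to $d^{-3}$. The covariate at $(t,j)$ records the width of its strip, the position of $j$ within the strip, and an independent fair bit $A_{t,j}$.

An event invariant under $s\mathbb Z^2$ is invariant under a vertical shift, so up to a null set it depends only on the renewal process. That process is aperiodic with finite mean, and hence mixing. This proves H1.

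Let the $z_{t,j}\sim\mathcal N((0,0,-\theta),\mathrm{Id})$ be independent, so that H2 holds. Let $c_{t,j}$, $p_{t,j}$ and $e_{t,j}$ be the indicators that the three coordinates are positive.

In a strip of width $d$, number the columns $1,\dots,d$. The *ideal* observation at $(t,j)$ is the pair

$$u_{t,j}=c_{t,j}+c_{t-1,j},\qquad v_{t,j}=p_{t,j-1}+p_{t,j}+A_{t,j}c_{t,j}\pmod 2,$$

where $p_{t,0}$ is replaced by $0$ and $p_{t,d}$ is replaced by $e_{t,d}$.

The *actual* observation replaces each occurrence of an indicator $\mathbf 1\{\zeta>0\}$ by an independent Bernoulli variable with parameter $\operatorname{logistic}(2^d\zeta)$. For each covariate, $q$ is then a nonempty sum of products of logistic functions. It is smooth and positive, and $\nabla\log q$ is bounded. Thus N2 holds.

When $d=1$ and $A_{t,1}=0$, the bit $v_{t,1}$ has mean $\mathbb E\operatorname{logistic}(2\xi-2\theta)$, with $\xi$ standard normal. This mean has a strictly negative derivative in $\theta$. Thus H3 holds at every interior parameter.

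**A strip encodes LPN.** Consider the ideal observations in rows $1,\dots,L$ of one strip, and put $s=(c_{0,j})_{j\le d}$. Summing along row $t$ gives

$$\sum_jv_{t,j}+\langle A_t,u_1+\dots+u_t\rangle=\langle A_t,s\rangle+e_{t,d}\pmod2. \tag{16}$$

The bits $u_{t,j}$, together with the bits $v_{t,j}$ for $j<d$, are independent and fair. They are also independent of $(A,s,e)$. Given $L$ samples of LPN, we can therefore generate an ideal strip by drawing these bits and solving (16) for $v_{t,d}$. The noise rate is $\mathbb P(\mathcal N(0,1)>\theta)$.

**The reduction.** Given an instance of dimension $d$, use $L=d^4$ samples and generate the strip boundaries. With probability tending to one, $\Lambda_L$ contains a complete strip of width $d$. Indeed, it contains of order $L$ strips, and each has width $d$ with probability of order $d^{-3}$.

Insert the instance into the first such strip, and simulate the other strips from the model. This is legitimate because strips are independent given their boundaries. Each Bernoulli reading in the selected strip differs from its indicator with probability $O(2^{-d})$. The resulting law of the data and the secret is therefore within $O(Ld2^{-d})=o(1)$, in total variation, of their law under the model.

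Exhaustive minimum-disagreement decoding recovers $s$ from (16) with failure probability at most $2^de^{-cL}$, by Hoeffding's inequality. Hence the posterior $\pi$ of $s$ in the actual model satisfies $\mathbb E\max_{s'}\pi(s')\to1$. An exact posterior draw recovers $s$ with probability

$$\mathbb E\sum_{s'}\pi(s')^2\ge\Big(\mathbb E\max_{s'}\pi(s')\Big)^2\longrightarrow1 .$$

A sampler with average total variation error at most $1/2$ therefore recovers $s$ with probability at least $1/2-o(1)$. Since $N=d^8$, the reduction runs in polynomial time. ∎
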